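# Tensor Indices for Hidden Markov Model Multiarm Bandits: Exact Limits on Beam Scheduling Performance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishnamurthy and Evans proposed scheduling a radar beam among $P$ hidden Markov targets by an index that is an extremum of linear functions of $x\otimes x$, where $x$ is a target's filtered state distribution. Their recursion is known not to give the Gittins index. We determine how far it can be improved within this form, at every tensor order $k$. Rewards are nonnegative and discounted by $\beta$, and unobserved targets are frozen. We consider all indices $\sup_\lambda\lambda'x^{\otimes k}$, with possibly infinitely many vectors, whose coefficients do not exceed the target's largest reward and which are exact at known absorbing states. The best worst-case fraction of the optimal reward that such an index earns is exactly $\min\{1,k/(1+\beta+\dots+\beta^{P-2}+k\beta^{P-1})\}$. The Gittins index has this form for all targets if and only if $\beta\le1-1/k$. For $k=2$, the best guarantee valid for all $\beta$ is $2/(P+1)$. The published recursion is exponentially worse: its guarantee over all $\beta$ is $(2\cos\frac{\pi}{9}-1)^{P-1}$, to within a factor $17P^2$.**

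***Index Terms*—Beam scheduling, Gittins index, hidden Markov models, Kronecker products, worst-case analysis.**

## I. Introduction and Problem Formulation

Suppose that one steerable beam must be shared by $P\ge2$ independent targets, each described by a hidden Markov model (HMM). The tracker attaches a number to each target and looks at the target with the largest number. In the scheduler of Krishnamurthy and Evans [1], this number is computed from stored vectors and the Kronecker square of the target's state estimate. *What fraction of the optimal reward can a scheduler of this kind guarantee?*

We answer this question exactly for the class of indices defined in Section I-B. We also find the exact exponential rate at which the guarantee of the particular scheduler in [1] decays with $P$.

### A. HMM Multiarm Bandit Problem

Each target has finitely many states and observation symbols, a transition matrix $A$, and a reward vector $r\ge0$ with largest entry $r_{\max}$. (Rewards are the negatives of the costs in [1].) Let $B(y)$ be the diagonal matrix of likelihoods of symbol $y$, and let $'$ denote transpose. The *information state* $X_t$ is the conditional distribution of the target's state after $t$ looks at it. The next look earns $r'X_t$ and produces

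$$X_{t+1}=\frac{B(y_{t+1})A'X_t}{\mathbf 1'B(y_{t+1})A'X_t}.$$

As in [1], the other targets are frozen.

The value of a policy is $1-\beta$ times its expected discounted reward, where $0<\beta<1$. Let $J^*$ be the optimal value. An *index* $I$ assigns to every target model a function $I(x)$ of the information state. It may depend on $\beta$ and $P$. Its policy selects the target of largest index, with ties going to the smallest label, and has value $J_I$. The *guarantee* of $I$ is

$$\rho(I;P,\beta)=\inf J_I/J^*,$$

where the infimum is over all $P$ target models and initial information states with $J^*>0$.

### B. Tensor Indices

We call $I$ a *tensor index of order $k$* if, for every target,

$$I(x)=\sup_{\lambda\in\Lambda}\lambda'x^{\otimes k} \tag{1}$$

for a finite or infinite set $\Lambda$, and the following conditions hold.

- **T1:** No entry of any $\lambda\in\Lambda$ exceeds $r_{\max}$.
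- **T2:** If state $i$ is absorbing, then $I(e_i)=r_i$, where $e_i$ is the $i$th unit vector.

Form (1) and T1 hold for the value function of *any* partially observed Markov decision process (POMDP) that starts from $x^{\otimes k}$ and pays the target's own rewards. Its actions, transitions and observations can be arbitrary. Some bound like T1 is needed, since suprema of unrestricted quadratic forms give every continuous function on the simplex. Condition T2 says that a target with a known constant reward is valued at that reward.

Formula (19) of [1] has the form (1) with $k=2$. It comes from recursion (12) of [1], in which one of two information states is advanced and the other is retained. That recursion is the Bellman equation of a bandit made of two independent copies of the target. Accordingly, define

$$\Gamma_k(x)=\text{the optimal value of $k$ independent copies of the target, all started at }x .$$

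This is a tensor index of order $k$. Up to sign and normalization, the value iteration in [1] converges to $\Gamma_2$.

### C. Summary of Main Results

The policy based on the Gittins index is optimal [4], [5]. Krishnamurthy and Evans reported the error in their return-to-state formulation in [2], and a correct treatment through the retirement problem is given in [3]. The error is therefore not our discovery. Our subject is what the tensor representation can achieve.

The closest performance results are the bounds of Glazebrook [7] and of Katehakis and Veinott [8], which control the loss of a policy by its shortfall in Gittins index. That shortfall can be large here, since a tensor index of fixed order can be an arbitrarily small fraction of the Gittins index as $\beta\to1$. Scully and Doval [10] and Chawla *et al.* [11] pass from one-armed to multiarmed guarantees, as we do. They approximate the choice of actions within an arm and then use exact indices. We know of no earlier worst-case bounds for the class (1) or for $\Gamma_k$.

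Put $H=1+\beta+\dots+\beta^{P-2}$. The results are as follows.

1. In Section II, we prove that the best guarantee of a tensor index of order $k$ is $\min\{1,k/(H+k\beta^{P-1})\}$, and we construct an index that attains it.
2. In Section III, we prove that $\inf_\beta\rho(\Gamma_2;P,\beta)$ lies between $\kappa^{P-1}/(17P^2)$ and $\kappa^{P-1}$, where
$$\kappa=2\cos(\pi/9)-1=0.87938\ldots$$
For $\Gamma_k$, the same quantity is $\exp(-(1+o(1))(P-1)/k)$ as $k\to\infty$, uniformly in $P$.
3. In Section IV, we give a four-state example with $\beta=0.9$ and $P=100$ in which $\Gamma_2$ earns less than $10^{-4}$ of the optimum.

## II. The Best Tensor Index

### A. Solution Methodology

The proof has three steps.

1. Bound the guarantee of every tensor index by a friend-or-foe example (Section II-C).
2. Bound the loss of a one-parameter family of indices $I_\theta$ (Section II-D).
3. Show that the member of this family that meets the bound of Step 1 is a tensor index (Section II-E).

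### B. Retirement Formulation

For a stopping time $\tau$ of one target's observations, let

$$R_\tau(x)=(1-\beta)\,\mathbf E_x\sum_{t<\tau}\beta^tr'X_t,\qquad \psi_\tau(x)=\mathbf E_x\beta^\tau ,$$

with $\beta^\infty=0$. For a fixed rule $\tau$, both are linear in $x$, and $0\le R_\tau\le r_{\max}(1-\psi_\tau)$. The retirement value for $M\geq0$ and the Gittins index are

$$V(x,M)=\sup_{\tau\ge0}\,[R_\tau(x)+M\psi_\tau(x)],\qquad G(x)=\sup_{\tau\ge1}\frac{R_\tau(x)}{1-\psi_\tau(x)}.$$

Let $N$ be independent of the target, with $\Pr(N=t)=(1-\beta)\beta^t$ for $t\ge0$. For a target started at $x$, put

$$Z_x=\min_{t\le N}G(X_t),\qquad \phi_x(s)=\Pr(Z_x\le s).$$

We use the following classical facts. Part b) is Whittle's integral, written in terms of Weber's prevailing charges.

*Result 1 [4]–[6]:*

a) $V(x,M)\ge M$, with equality if and only if $M\ge G(x)$. If $\sigma$ is a stopping time with $G(X_t)\ge M$ for all $t<\sigma$, then
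$$V(x,M)=R_\sigma(x)+\mathbf E_x[\beta^\sigma V(X_\sigma,M)]. \tag{2}$$

b) $V(x,M)=\mathbf E\max(Z_x,M)$. For several targets, $J^*=\mathbf E\max_pZ_p$, where the $Z_p$ are the independent variables $Z_x$ of the individual targets.

Since $Z_x=G(x)$ when $N=0$, we have $\phi_x(s)\le\beta$ for $s<G(x)$. Also, $\phi_x(s)=1$ for $s\ge G(x)$.

### C. A Bound for Every Tensor Index

*Lemma 1:* Every tensor index of order $k$ satisfies $\rho(I;P,\beta)\le k/(H+k\beta^{P-1})$.

*Proof:* Take $P-1$ targets with two absorbing states, friend (reward 0) and foe (reward 1). Each is a foe with probability $\epsilon$, and one look identifies it. By T2, the all-friend entry of every $\lambda$ is at most 0. By T1, the other entries are at most 1. The initial index is therefore at most $1-(1-\epsilon)^k\le k\epsilon$.

Let the remaining target have constant reward $c=k\epsilon(1+\epsilon)$. The index policy stays on it forever, so $J_I=c$. Another policy inspects the unidentified targets in turn, stays on the first foe, and turns to the constant target if there is none. Hence

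$$J^*\ge\epsilon\sum_{j=0}^{P-2}[\beta(1-\epsilon)]^j+[\beta(1-\epsilon)]^{P-1}c .$$

Divide by $c$ and let $\epsilon\to0$. ∎

### D. A Family of Indices and Its Guarantee

For $0\le\theta\le1$, define

$$I_\theta(x)=\sup_{\tau\ge1}\frac{R_\tau(x)}{1-\theta\psi_\tau(x)}\ \le\ G(x). \tag{3}$$

This is the value of a return-to-state problem [8] in which every restart incurs an extra discount $\theta$. Up to scaling, the same expression arises for bandits with switching delays [9]. Here it is used in a bandit without delays.

*Lemma 2:* In every instance, $J^*\le[1+\beta(1-\theta)H]\,J_{I_\theta}$.

*Proof:* Write $I=I_\theta$ and let $\ell\ge0$. If $I(y)\le\ell$, then $R_\tau(y)+\theta\ell\psi_\tau(y)\le\ell$ for all $\tau$. Since $\psi_\tau\le\beta$ for $\tau\ge1$, it follows that

$$I(y)\le\ell\ \Longrightarrow\ V(y,\theta\ell)\le\ell\quad\text{and}\quad V(y,\ell)-\ell\le\beta(1-\theta)\ell. \tag{4}$$

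If instead $I(y)\ge\ell$, a nearly optimal $\tau$ in (3) shows that $V(y,\theta\ell)\ge\ell$.

Let $\sigma=\inf\{t:I(X_t)<\ell\}$. Before $\sigma$ we have $G\ge I\ge\ell\ge\theta\ell$. Applying (2) with $M=\theta\ell$, and then (4) at $X_\sigma$, gives

$$I(y)\ge\ell\ \Longrightarrow\ R_\sigma(y)\ge\ell\,(1-\psi_\sigma(y)). \tag{5}$$

Now suppose that the policy selects a target in state $x$, and take $\ell=I(x)$. The policy stays on this target for the next $\sigma\ge1$ looks. Call these looks a *run*. For $M\ge0$, put

$$\Delta(M)=V(x,M)-R_\sigma(x)-\mathbf E_x[\beta^\sigma V(X_\sigma,M)].$$

Let $\tau$ be the smaller of $\sigma$ and the first time at which $G(X_t)<M$. Identity (2) applies to $\tau$. On $\{\tau<\sigma\}$, we have $V(X_\tau,M)=M$ and $I(X_\tau)\ge\ell$. The Markov property, the bound $V\ge M$, and (5) give

$$\begin{aligned}\Delta(M)&\le\mathbf E_x\big[\beta^\tau\big(M-R_\sigma(X_\tau)-M\psi_\sigma(X_\tau)\big);\ \tau<\sigma\big]\\&\le(M-\ell)^+\,\mathbf E_x[\beta^\tau-\beta^\sigma]\ \le\ (M-\ell)^+(1-\psi_\sigma(x)).\end{aligned} \tag{6}$$

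Number the other targets $j=1,\dots,P-1$ in decreasing order of their current Gittins indices, and let $\bar Z=\max_jZ_j$. If $\phi_j(s)<1$, then $\phi_i(s)\le\beta$ for all $i<j$. All these targets have $I\le\ell$, so (4) yields

$$\mathbf E(\bar Z-\ell)^+=\sum_j\int_\ell^\infty(1-\phi_j)\prod_{i<j}\phi_i\,ds\le\sum_j\beta^{j-1}\mathbf E(Z_j-\ell)^+\le H\beta(1-\theta)\ell. \tag{7}$$

By Result 1b), the optimal values before and after the run are the averages over $\bar Z$ of $V(x,\bar Z)$ and $V(X_\sigma,\bar Z)$. Combining (5)–(7), we obtain

$$J^*_{\rm before}\le[1+\beta(1-\theta)H]\,R_\sigma(x)+\mathbf E[\beta^\sigma J^*_{\rm after}].$$

Iterate this over successive runs. The remainder tends to zero, because $J^*$ is bounded and every run takes at least one step. ∎

### E. Tensor Representation

*Lemma 3:*

a) If $\theta\beta\le1-1/k$, then $I_\theta$ is a tensor index of order $k$.

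b) If $\theta=1-1/k$, its vectors can be chosen with all entries in $[0,r_{\max}]$.

*Proof:* At an absorbing state, $R_\tau=r_i(1-\psi_\tau)$. The ratio in (3) is then at most $r_i$, with equality for $\tau=\infty$. This proves T2.

The case $r=0$ is trivial, so scale to $r_{\max}=1$. If $k=1$, then $\theta=0$ and each ratio in (3) is already linear, with entries in $[0,1]$. Let $k\ge2$. It suffices to represent the ratio for one fixed $\tau\ge1$, which we omit from the notation. Define linear functions $z$ and $b$ on the simplex by

$$1-\theta\psi=\frac{1+(k-1)z}{k},\qquad b=1-\theta\psi-R .$$

Since $\theta\psi\le1-1/k$ and $R\le1-\psi$, the functions $z$, $1-z$ and $b$ have nonnegative coefficients. For $0<z<1$, write $o=z/(1-z)$.

a) Put $g=1/(1+(k-1)z)$ and $\nu=k/(k-1)$. By Young's inequality and its equality case,

$$1-\frac{R}{1-\theta\psi}=kbg=\inf_{c>0}\big[c^kb^k+(k-1)c^{-\nu}g^\nu\big]. \tag{8}$$

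We claim that, on $0\le z\le1$, the function $g^\nu$ is an infimum of functions $a_0(1-z)^k+a_1z^k$ with $a_0,a_1\ge0$. Regard

$$h=\frac{g^\nu}{(1-z)^k}=\left[\frac{(1+o)^k}{1+ko}\right]^\nu$$

as a function of $w=o^k$. Differentiation gives

$$\eta:=\frac{d\log h}{d\log w}=\frac{ko^2}{(1+o)(1+ko)}\in(0,1),$$

$$\frac{d\log(dh/dw)}{d\log w}=\frac{d\log\eta}{d\log w}+\eta-1=\frac{[2+(k+1)o]/k-[1+(k+1)o]}{(1+o)(1+ko)}\le0 .$$

Thus $h$ is concave in $w$ and is the infimum of its tangents $a_0+a_1w$. Their coefficients are $a_0=(1-\eta)h\ge0$ and $a_1=\eta h/w\ge0$, evaluated at the point of tangency. This proves the claim for $0<z<1$.

The tangent inequalities extend to $z=0$ and $z=1$ by continuity. The infimum is also correct at these endpoints, because $a_0\to1$ as the point of tangency tends to 0, and $a_1\to k^{-\nu}$ as it tends to infinity.

Each of $b^k$, $(1-z)^k$ and $z^k$ is a linear function of $x^{\otimes k}$ with nonnegative entries. Hence (8) is an infimum of such functions. Subtracting it from $1=\mathbf 1'x^{\otimes k}$ gives (1) and T1.

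b) Here $z=1-\psi$, so $0\le R\le z$ coefficientwise. For $s\in[0,1]$ and $1\le j\le k$, put

$$c_j=1-\frac{s^2(k-j)}{k(j+1)}-(1-s)^2\,1_{\{j\ge2\}}\in[0,1],$$

and let

$$Q_s=\sum_{j=1}^kc_j\binom kjRz^{j-1}(1-z)^{k-j}.$$

The symmetric tensor representing $Q_s$ has nonnegative entries. They are at most those of $\sum_{j=0}^k\binom kjz^j(1-z)^{k-j}$, which all equal 1.

For $0<z<1$, let $\pi_j=\binom kjz^j(1-z)^{k-j}$. Since $\pi_j(k-j)/(j+1)=\pi_{j+1}/o$,

$$Q_s=\frac Rz\left[1-\pi_0-\Big(\frac{s^2}{ko}+(1-s)^2\Big)(1-\pi_0-\pi_1)\right].$$

The minimum over $s$ of $s^2/(ko)+(1-s)^2$ is $1/(1+ko)$, and $\pi_1=ko\pi_0$. Therefore

$$\max_sQ_s=\frac Rz\cdot\frac{ko}{1+ko}=\frac{R}{1-\theta\psi}.$$

The outer two expressions also agree at $z=0$, where both vanish, and at $z=1$, where both equal $R$. ∎

### F. The Exact Limit

We can now state our principal result.

*Theorem 1:* Let $k\ge1$, $P\ge2$ and $0<\beta<1$.

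1. Over all tensor indices of order $k$, that is, indices satisfying (1), T1 and T2,
$$\max_I\rho(I;P,\beta)=\min\left\{1,\ \frac{k}{H+k\beta^{P-1}}\right\}.$$
The maximum is attained by $I_\theta$ with $\theta=\min\{1,(1-1/k)/\beta\}$.
2. The Gittins index is a tensor index of order $k$ if and only if $\beta\le1-1/k$.
3. The best guarantee valid for all $\beta$ is $k/(k+P-1)$. This remains true if all entries must lie in $[0,r_{\max}]$.

*Remark:* Subject to T1, and with infinitely many vectors allowed, the representation in $x\otimes x$ asserted in [1] exists for all targets exactly when $\beta\le1/2$. At $\beta=0.9$, the best guarantee of order 2 tends to $1/5$ as $P\to\infty$.

A guarantee $\rho<1$ valid for all $\beta$ requires $k\ge\rho(P-1)/(1-\rho)$. For $n$-state targets, the dimension $n^k$ is then exponential in $P$, like that of the joint state space that the bandit formulation was meant to avoid. These limits concern the representation (1). They do not restrict the retirement algorithm of [3].

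*Proof:* The upper bound in Statement 1 follows from Lemma 1 and $\rho\le1$. The stated $I_\theta$ is a tensor index by Lemma 3a). If $\beta\le1-1/k$, it equals $G$ and has guarantee 1. Otherwise,

$$1+\beta(1-\theta)H=1+H/k-(1-\beta)H=H/k+\beta^{P-1}>1,$$

and Lemma 2 gives the matching guarantee. In this second case the optimum is below 1, so $G$ is not a tensor index of order $k$. This proves Statements 1 and 2.

For Statement 3, the upper bound follows on letting $\beta\to1$ in Lemma 1. It is attained with $\theta=1-1/k$, by Lemmas 2 and 3b) and the inequality $\beta H\le P-1$. ∎

## III. Beam Scheduling With the Published Recursion

We now turn to the indices $\Gamma_k$, and write

$$\rho_k(P)=\inf_{0<\beta<1}\rho(\Gamma_k;P,\beta).$$

The loss in Lemma 1 came from overlooking good targets. The index $\Gamma_2$ has a further defect. It can make the beam wait on one target after another for rewards that the policy then declines to collect.

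### A. Last-Look Representation

The following device is standard in the analysis of the Gittins policy; see [12]. Let each look be the last with probability $1-\beta$. The value of a policy is then the expected reward of the last look. Equivalently, give the targets independent copies $N_p$ of $N$, and stop when some target $p$ receives its $(N_p+1)$th look. For an index $I$, put

$$W_p=\min_{t\le N_p}I(X^{(p)}_t),\qquad Y_p=r^{(p)\prime}X^{(p)}_{N_p}.$$

Let $p^*$ maximize $W_p$, with ties going to the smallest label. To receive the last look, another target $q$ would have to be selected in a state of index $W_q$. This cannot happen, because $p^*$ has priority over that state until the process stops. Hence

$$J_I=\mathbf EY_{p^*}. \tag{9}$$

By Result 1b), $\Gamma_k(x)=\int_0^\infty(1-\phi_x^k)\,ds\le G(x)$. Suppose that $\Gamma_k(x)\le M$, and let $a=\phi_x(M)$. Then

$$(1+a+\dots+a^{k-1})\int_M^\infty(1-\phi_x)\le\int_M^\infty(1-\phi_x^k)\le\int_0^M\phi_x^k\le a^{k-1}\int_0^M\phi_x .$$

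Consequently,

$$\Gamma_k(x)\le M\ \Longrightarrow\ V(x,M)-M\le\frac1k\mathbf E(M-Z_x)^+\le\frac Mk. \tag{10}$$

For one target started at $x$, take $I=\Gamma_k$ and $\sigma=\inf\{t:\Gamma_k(X_t)\le M\}$. Since $\{W>M\}=\{N<\sigma\}$, we may write

$$R(M):=\mathbf E[Y;W>M]=R_\sigma(x),\qquad\psi(M):=\Pr(W\le M)=\psi_\sigma(x).$$

Equations (2) and (10) give

$$V(x,M)\le R(M)+(1+1/k)M\psi(M). \tag{11}$$

### B. Targets That Delay the Beam

*Lemma 4:* Let $d_i,u_i>0$ for $1\le i\le n$. Let $D_j$ and $U_j$ be their partial sums, with $D_0=U_0=0$, and put $m_j=1+D_j+U_j$. Suppose that, for $1\le j\le n$,

$$\sum_{i=1}^j\Big(\frac{u_i}{kd_i}-1\Big)\big[(1+U_j+D_i)^k-(1+U_j+D_{i-1})^k\big]>U_j^k. \tag{12}$$

Then $\rho_k(P)\le(1-D_n/m_n)^{P-1}$ for every $P\ge2$.

*Proof:* Construct a perfectly observed target with the following states:

- waiting states $w_1,\dots,w_n$, with reward 0;
- an absorbing state $w_0$, with reward 1;
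- a state *flash*, with reward $1/(1-\beta^k)$, which leads in one step to an absorbing state *spent*, with reward 0.

For $j\ge1$, the holding time $T_j$ in $w_j$ is geometric with $\mathbf E\beta^{T_j}=1-d_j/m_j$. This is possible for $\beta$ near 1. On leaving $w_j$, the target moves to *flash* or to $w_{j-1}$ with odds $u_j:m_{j-1}$. Note that $\Gamma_k(w_0)=\Gamma_k(\textit{flash})=1$.

To bound $\Gamma_k(w_j)$ from below, schedule $k$ copies by the priority order $\textit{flash}>w_n>\dots>w_0>\textit{spent}$. For a copy started at $w_j$, the lowest state visited by time $N$ has the following limiting law as $\beta\to1$.

| Lowest state | Probability | Conditional mean of $Y$ |
|---|---|---|
| $w_i$, $1\le i\le j$ | $d_i/m_j$ | $u_i/(kd_i)$ |
| $w_0$ | $1/m_j$ | $1$ |
| *spent* | $U_j/m_j$ | $0$ |

For the first row, the exact probability is $(d_i+(1-\beta)u_i)/m_j$, and the exact contribution to $\mathbf EY$ is $(1-\beta)u_i/((1-\beta^k)m_j)$.

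By (9), the limiting value of this schedule is 1 plus $m_j^{-k}$ times the difference between the two sides of (12). So for $\beta$ near 1, there is a number $c$ with $1<c<\min_{j\ge1}\Gamma_k(w_j)$.

Take $P-1$ such targets in state $w_n$, and one target with constant reward $c$. The policy drives each of the former out of its waiting states, earning nothing. It then stays on the constant target forever. The exit time $T$ from the waiting states satisfies $\mathbf E\beta^T=1-D_n/m_n$. Thus $J_{\Gamma_k}=c(1-D_n/m_n)^{P-1}$, whereas $J^*\ge c$. ∎

For $k=2$, the extremal choice of parameters is governed by the increasing function

$$\omega(t)=\tfrac43\big[(1-t)^{-2}-1\big]-\tfrac23t,\qquad0\le t<1.$$

Direct calculation gives

$$\int_0^t\omega=\frac{t^2+t^3/3}{1-t},\qquad(1-t)\omega(t)-\int_0^t\omega=2t+t^2. \tag{13}$$

Moreover,

$$\max_{0\le t<1}\frac{t}{1+t+\omega(t)}=1-\kappa. \tag{14}$$

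To see this, put $v=1-t$, so that the ratio becomes $3v^2(1-v)/(4-v^3)$. Its derivative has the sign of $v^3-12v+8$. By the triple-angle formula, the only root in $(0,1)$ is $v=4\sin(\pi/18)$. At this root $4-v^3=12(1-v)$, so the maximum is $v^2/4=2-2\cos(\pi/9)$.

### C. A Bound on the Delay Caused by Any Target

The next lemma shows that the same constant limits the unrewarded delay of every HMM.

*Lemma 5:* For $I=\Gamma_2$, every target and every $M>0$,
$$R(M)\ge M(\kappa-\psi(M))/5 .$$

*Proof:* Scale to $M=1$. Write $R=R(1)$, $d=1-\psi(1)=\Pr(N<\sigma)$ and $f(y)=V(y,1)-1$. We must show that $d\le1-\kappa+5R$, and we may assume $\sigma\ge1$. Write $Z=Z_x$ and put

$$L=\min\{G(X_t):t\le N,\ t<\sigma\}>1,\qquad S=(Z-1)^+,\qquad T=(1-Z)^+.$$

Then $Z\le L$, with equality on $\{N<\sigma\}$.

*Step 1: Accounting below a level.* Fix $\mu$ and let $\mathcal E=\{L\le\mu\}$. Define

$$m=\Pr(\mathcal E),\qquad D=\Pr(\mathcal E,N<\sigma),\qquad F=\mathbf E[S;\mathcal E],$$

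$$K=\mathbf E[f(X_\sigma);\mathcal E,N\ge\sigma],\qquad U=2(F+D).$$

Let $K_\infty$ be the value of $K$ at $\mu=\infty$, and put $C=1-d-2K_\infty$. By (10), $f(X_\sigma)\le1/2$, so $C\ge0$.

If $\tau$ is the first time at which $G(X_t)\le\mu$, then $\mathcal E=\{\tau<\sigma,\ \tau\le N\}$. Given $\mathcal E$ and the history up to $\tau$, the variable $Z$ has the law of $Z_{X_\tau}$, because $N$ is memoryless. Applying (2) from $X_\tau$ up to $\sigma$ gives $F=\mathbf E[Y;\mathcal E,N<\sigma]-D+K$. Therefore

$$2K\le U\le2K+2R, \tag{15}$$

with equality on the right at $\mu=\infty$.

On $\{N\ge\sigma\}$, the variable $Z$ is the minimum of $L>1$ and a variable whose law, given the history up to $\sigma$, is that of $Z_{X_\sigma}$. Thus (10) gives $\mathbf E[T;\mathcal E]\ge2K$. It also gives $\Pr(\mathcal E^c,N\ge\sigma)\ge2(K_\infty-K)$. Together with (15), these imply

$$(\mathbf E[T;\mathcal E])^2\ge U^2-4RU,\qquad m\le C+D+U. \tag{16}$$

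*Step 2: The two-copy inequality.* The law of $Z$ given $\mathcal E$ is a mixture of laws of $Z_y$ with $\Gamma_2(y)>1$. The functional $\int(1-\phi^2)$ is concave in $\phi$. Using tildes for an independent copy, we conclude that

$$\mathbf E[\max(Z,\tilde Z)-1;\ \mathcal E\cap\tilde{\mathcal E}]\ge0. \tag{17}$$

Since $0\le T\le1$, we have the pointwise bound

$$\begin{aligned}\max(Z,\tilde Z)-1&=S+\tilde S-\min(S,\tilde S)-\min(T,\tilde T)\\&\le S+\tilde S-\min(S,\tilde S)-T\tilde T.\end{aligned} \tag{18}$$

Let $\xi$ be the quantile rank of $L$, with each atom spread uniformly by independent randomization. Then $\xi$ is uniform on $[0,1]$, and $\mathcal E=\{\xi\le m\}$ almost surely. Define $D(s)$, $F(s)$ and $U(s)$ using $\{\xi\le s\}$ in place of $\mathcal E$. These functions are Lipschitz and nondecreasing. Put $\Theta(s)=\int_0^sU\,dD$.

If $\tilde\xi>\xi$ and $\tilde N<\tilde\sigma$, then $\tilde Z=\tilde L\ge L\ge Z$, so $\min(S,\tilde S)=S$. By symmetry,

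$$\mathbf E[\min(S,\tilde S);\ \xi,\tilde\xi\le s]\ge2\int_0^sF\,dD=\Theta(s)-D(s)^2. \tag{19}$$

At $s=m$, equations (16)–(19) give

$$0\le(C+D+U)(U-2D)-(\Theta-D^2)-(U^2-4RU).$$

With $C_1=C+4R$, this reads

$$(C_1-D)U-\Theta-2CD-D^2\ge0. \tag{20}$$

By continuity, (20) holds on the closure of the set of values of $m$, which contains 0 and 1. Each complementary interval corresponds to an atom of $L$. On such an interval, $D$ and $U$ are affine and nondecreasing, so the left side of (20) is concave in $s$. Hence (20) holds on all of $[0,1]$.

*Step 3: Integration.* Since $D(1)=d>0$, inequality (20) forces $C_1>d$. It also shows that

$$\frac{d}{ds}\big[(C_1-D)\Theta\big]\ge(2CD+D^2)\frac{dD}{ds}$$

almost everywhere. Hence $(C_1-d)\Theta(1)\ge Cd^2+d^3/3$. Substitute this into (20) at $s=1$, and put $t=d/C_1$. By (13) and $C_1\ge C$,

$$U(1)\ge\frac1{C_1-d}\left[2Cd+d^2+\frac{Cd^2+d^3/3}{C_1-d}\right]\ge C\omega(t).$$

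Finally, the equality case of (15), together with (14), gives

$$1+2R=C+d+U(1)\ge C(1+t+\omega(t))\ge\frac{Ct}{1-\kappa}\ge\frac{d-4R}{1-\kappa}.$$

Since $2(1-\kappa)<1$, we obtain $d\le1-\kappa+5R$. ∎

### D. The Exact Exponent

*Theorem 2:* For every $P\ge2$,
$$\frac{\kappa^{P-1}}{17P^2}\le\rho_2(P)\le\kappa^{P-1},\qquad\kappa=2\cos\frac\pi9-1 .$$

*Remark:* The index $\Gamma_1=I_0$ is the value of looking at one target forever, and is linear in $x$. By Lemmas 1 and 2, $\rho_1(P)=1/P$. Adding the second copy therefore makes the worst case exponentially worse, although the best use of $x\otimes x$ would improve it to $2/(P+1)$.

*Proof:* For the upper bound, take $k=2$ in (12). After summation by parts, the condition becomes

$$(1-D_j)U_j-\sum_{i\le j}d_i\frac{U_i+U_{i-1}}2>2D_j+D_j^2. \tag{21}$$

Let $t^*$ attain (14), fix $\epsilon>0$, and choose $D_j=jt^*/n$ and $U_j=(1+\epsilon)\omega(D_j)$. The sum in (21) is a trapezoidal approximation to $(1+\epsilon)\int_0^{D_j}\omega$, with error $O(D_j/n^2)$ uniformly in $j$. By (13), the left side of (21) minus the right side is at least $2\epsilon D_j-O(D_j/n^2)$. This is positive for large $n$. Apply Lemma 4, let $\epsilon\to0$, and use (14).

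For the lower bound, fix an instance and write $J=J_{\Gamma_2}$. Put $a=\kappa(1-1/P)$. Let $M$ be the least nonnegative number with $\psi_p(M)\ge a$ for all $p$. Target $p$ equals $p^*$ whenever $W_p>M$ and all other $W_q\le M$. By (9),

$$J\ge a^{P-1}\sum_pR_p(M). \tag{22}$$

If $M>0$, some $p$ has $\Pr(W_p<M)\le a$. Choose the smallest such label. Taking left limits in Lemma 5 gives $\mathbf E[Y_p;W_p\ge M]\ge M\kappa/(5P)$. This target equals $p^*$ if $W_p\ge M$, $W_q<M$ for $q<p$, and $W_q\le M$ for $q>p$. Each condition on another target has probability at least $a$. Therefore

$$J\ge a^{P-1}\frac{M\kappa}{5P}, \tag{23}$$

which also holds trivially when $M=0$.

By Result 1b) and (11),

$$J^*\le M+\sum_p\mathbf E(Z_p-M)^+\le\Big(1+\frac P2\Big)M+\sum_pR_p(M).$$

Now use (22), (23), $1+P/2\le P$ and $a^{P-1}\ge\kappa^{P-1}/e$ to obtain

$$J^*\le e\,(5P^2/\kappa+1)\,\kappa^{-(P-1)}J\le17P^2\kappa^{-(P-1)}J .\qquad∎$$

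### E. More Than Two Copies

For large $k$, we need a lower bound without a polynomial loss. Let $0<\alpha\le1$. Call a triple $(Y,W,Z)$ of bounded nonnegative random variables *$\alpha$-good* if $W\le Z$ and

$$\mathbf E[Y;W>M]+M\Pr(W\le M)\ge\alpha\,\mathbf E\max(Z,M)\quad\text{for all }M\ge0. \tag{24}$$

To *merge* two triples, take the larger $W$, the $Y$ that accompanies it, and the larger $Z$.

*Lemma 6:* Suppose that two independent triples are $\alpha_1$-good and $\alpha_2$-good, and that $W_1$ and $W_2$ have bounded densities. Then their merger is $\alpha_1\alpha_2$-good.

*Proof:* Let $\psi_i$ and $\phi_i$ be the distribution functions of $W_i$ and $Z_i$. Put

$$R_i(s)=\mathbf E[Y_i;W_i>s],\qquad V_i(s)=\mathbf E\max(Z_i,s),\qquad V(s)=\mathbf E\max(Z_1,Z_2,s).$$

Then $V\le V_1+V_2-s$. The derivatives of $V_i$ and $V$ are $\phi_i$ and $\phi_1\phi_2$ almost everywhere. For the merger, the left side of (24) is

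$$\Omega=[R_1\psi_2+R_2\psi_1+s\psi_1\psi_2]_{s=M}+\int_M^\infty(R_1\,d\psi_2+R_2\,d\psi_1).$$

Let $\mu$ be the least number $\ge M$ at which both $\delta_i=\psi_i(\mu)-\alpha_i$ are nonnegative.

Suppose first that $\mu=M$. Dropping the integral and using $\alpha_iV_i\le R_i+M\psi_i$ gives, with all functions evaluated at $M$,

$$\Omega-\alpha_1\alpha_2(V_1+V_2-M)\ge R_1\delta_2+R_2\delta_1+M\delta_1\delta_2\ge0.$$

Suppose next that $\mu>M$, so that $\delta_1\delta_2=0$ by continuity. Put

$$\Phi(s)=\alpha_1V_1\psi_2+\alpha_2V_2\psi_1-s\psi_1\psi_2 .$$

By (24), the bracketed term in $\Omega$ is at least $\Phi(M)$. By (24) and $(\psi_1-\alpha_1\phi_1)(\psi_2-\alpha_2\phi_2)\ge0$,

$$d\Phi\le R_1\,d\psi_2+R_2\,d\psi_1+\alpha_1\alpha_2\phi_1\phi_2\,ds .$$

Integrating over $[M,\mu]$ gives $\Omega\ge\Phi(\mu)-\alpha_1\alpha_2[V(\mu)-V(M)]$. At $s=\mu$,

$$\Phi-\alpha_1\alpha_2(V_1+V_2-\mu)=\alpha_1\delta_2(V_1-\mu)+\alpha_2\delta_1(V_2-\mu)\ge0.$$

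In both cases, $\Omega\ge\alpha_1\alpha_2V(M)$. ∎

*Theorem 3:* For all $k\ge1$ and $P\ge2$,
$$\rho_k(P)\ge\Big(\frac k{k+1}\Big)^{P-1}.$$
For each $0<a<1$, there is a $k_0(a)$ such that $\rho_k(P)\le(1-a/k)^{P-1}$ for all $k\ge k_0(a)$ and all $P\ge2$.

*Remark:* If $k\to\infty$ and $P/k\to t$, then $\rho_k(P)\to e^{-t}$. By Theorem 1, the corresponding limit for the best tensor index is $1/(1+t)$.

*Proof:* Let $\alpha=k/(k+1)$. By (11) and $\Gamma_k\le G$, each triple $(\alpha Y_p,W_p,Z_p)$ is $\alpha$-good.

Inequality (24) at $M=0$ implies it for all negative $M$. It follows by conditioning that adding the same independent bounded nonnegative variable to all three components preserves $\alpha$-goodness. Add $\epsilon(P-p+\zeta_p)$ to triple $p$, where the $\zeta_p$ are independent and uniform on $[0,1]$. The $W$-components, and maxima of them, now have bounded densities.

Merge all $P$ triples by Lemma 6, and apply (24) at $M=0$. As $\epsilon\to0$, the selected label converges almost surely to $p^*$. Bounded convergence and (9) give $\alpha J_{\Gamma_k}\ge\alpha^PJ^*$, which is the lower bound.

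For the upper bound, fix $u\in(a,1)$. For large $k$, apply Lemma 4 with $n=1$, $d_1/m_1=a/k$ and $u_1/m_1=u$. Condition (12) becomes

$$(u/a-1)\,[1-(1-a/k)^k]>u^k .$$

The left side has a positive limit and the right side tends to zero. ∎

## IV. Numerical Example

*Parameters:* We take $\beta=0.9$, as in Section IV-A of [1]. There are $P$ identical, perfectly observed targets with four states, all starting in *new*.

| State | Reward | Next state |
|---|---|---|
| *new* | 0 | *steady* or *flash*, equally likely |
| *steady* | 19 | *steady* |
| *flash* | 100 | *spent* |
| *spent* | 0 | *spent* |

*Results:* The variable $Z_{\textit{new}}$ takes the values $900/29$, $19$ and $0$ with probabilities $0.145$, $0.45$ and $0.405$. Hence

$$J^*=\tfrac{900}{29}(1-0.855^P)+19(0.855^P-0.405^P).$$

Setting $P=2$ gives $\Gamma_2(\textit{new})=19.1205$, whereas $\Gamma_2(\textit{steady})=\Gamma_2(\textit{flash})=19$. The $\Gamma_2$ policy therefore looks once at every target before it earns anything, and $J_{\Gamma_2}\le100\cdot0.9^P$. Since the inequality between the indices is strict, the finite-horizon index of [1] does the same for all sufficiently long horizons.

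The optimal index of order 2 in Theorem 1 has $\theta=5/9$. Its values at *flash*, *steady* and *new* are $20$, $19$ and $16.83\ldots$ Its policy collects each flash at once and stays on the first steady target. It earns $13.05(1-0.405^P)/0.595$.

| $P$ | $J^*$ | $J_{I_{5/9}}$ | $J_{\Gamma_2}$ |
|---|---|---|---|
| 30 | 30.9 | 21.9 | $<4.3$ |
| 50 | 31.0 | 21.9 | $<0.52$ |
| 100 | 31.0 | 21.9 | $<0.0027$ |

*Discussion:* Two copies of a new target may become one flash and one steady target. This pair is worth more than two of either kind. The index $\Gamma_2$ credits a single target with that benefit, and so ranks a state with no reward above both of its successors. Inequality (5) prevents this for $I_\theta$, because every run earns, in expectation, at least the rate indicated by the index at its start.

## V. Conclusion

For HMM bandits with nonnegative rewards and frozen unobserved targets, we have found the best guarantee of tensor indices satisfying T1 and T2, for every order, number of targets and discount factor. The quadratic form used in [1] can be optimal for all targets exactly when $\beta\le1/2$. Over all discount factors, it can guarantee $2/(P+1)$ of the optimum and no more. The guarantee of the published recursion decays exponentially in $P$, with base $2\cos(\pi/9)-1$.

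Two questions remain. We have not removed the factor $17P^2$ in Theorem 2. When the vectors are also required to be nonnegative, we have determined the best guarantee over all discount factors, but not its exact value at each fixed $\beta$.
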